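# On the Critical Order of Rényi Divergences for Isotropic Convex Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far one can improve a bound of Marsiglietti and Pandey on the Rényi divergence of order $p>1$ from the Gaussian measure in terms of total variation. Consider log-concave measures satisfying Talagrand's transport inequality with constant $a\in(0,1)$. For every $p>1+a$, we construct isotropic such measures that are exponentially close to the Gaussian in total variation, but whose divergence is at least proportional to the dimension. This threshold is sharp: for $p<1+a$ and total variation at most $1$, a linear dimension-free bound holds. For isotropic $s$-concave measures, $s<0$, satisfying the same inequality, the critical order is strictly smaller, but exceeds $1$ by an amount of order $a$. In fixed dimension, under a Gaussian moment bound, we find the exact exponent of the comparison.

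## 1. Introduction

Convexity often allows a strong quantity to be controlled by a weak one. For distances between probability measures, this was shown by Meckes and Meckes [MM] in the isotropic log-concave case (see also [CG]), and by Marsiglietti and Pandey [MP] for $s$-concave measures. The strongest distances treated in [MP] are the Rényi and Tsallis divergences of order $p>1$ from the Gaussian measure. This article concerns the limits of that comparison.

Let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^n$, with density $\phi$. For a probability measure $\mu$ with density $f$, put $h=f/\phi$ and
$$d_{TV}(\mu,\gamma_n)=\int|h-1|\,d\gamma_n,\qquad D_p(\mu\|\gamma_n)=\frac{\log\int h^p\,d\gamma_n}{p-1},\qquad T_p(\mu\|\gamma_n)=\frac{\int h^p\,d\gamma_n-1}{p-1}.$$
We write $D=D_1$ for relative entropy and $W_2$ for the quadratic Wasserstein distance. Both $D_p$ and $T_p$ are nondecreasing in $p$, and $D_p\le T_p$ for $p>1$. Since $\sqrt h\ge\min(h,1)$,
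$$D_{1/2}(\mu\|\gamma_n)\le 2\,d_{TV}(\mu,\gamma_n)\qquad\text{whenever } d_{TV}(\mu,\gamma_n)\le1. \tag{1}$$

Orders above $1$ require a tail assumption. Suppose that $\mu$ is isotropic and $s$-concave, with $-1/2<s<0$, and that
$$\int e^{a|x|^2/2}\,d\mu\le M, \tag{2}$$
where $a=\alpha(p-1)$ and $\alpha\in(1,2]$. Then [MP, Theorem 3.9] bounds $T_p(\mu\|\gamma_n)$, for small $d_{TV}$, by a negative power of $\log(1/d_{TV})$. The prefactor contains $n^{n(p-1)/2}$. It is natural to ask what the true rate is, and whether the dimension can be removed.

Two other results bear on these questions. For normalized sums in fixed dimension, Bobkov, Chistyakov and Götze [BCG] characterized convergence in $D_p$. For summands with subgaussian constant $1/a$ and finite divergence, their criterion covers $p<1/(1-a)$. Fernández-Unzueta, Melbourne and Palafox-Castillo [FMP] proved that all orders are comparable, with sharp dimension-free constants, when $h$ itself is log-concave; see also the Gaussian convexity theorem of Chen [Ch]. However, the only isotropic measure with $h$ log-concave is $\gamma_n$.

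Regarding the rate, we show that for fixed $n$, $a<1$ and $M>(1-a)^{-n/2}$, the worst case in the setting of [MP] is $d_{TV}^{\,p-1/\alpha+o(1)}$. Theorem 3.5 gives the exact exponent for all $s\le0$ and $1<p<1/(1-a)$.

Our main results concern the dimension. For isotropic $\mu$, condition (2) forces $M\ge e^{an/2}$, so a dimension-free substitute is needed. We say that $\mu$ satisfies $\mathrm{Tal}(a)$ if
$$W_2^2(\nu,\mu)\le\frac2a\,D(\nu\|\mu)\qquad\text{for all probability measures }\nu.$$
Talagrand [Ta] proved that $\gamma_n$ satisfies $\mathrm{Tal}(1)$. For log-concave measures, an assumption of this type is necessary (Remark 3.4).

Define the *critical order* $p^*$ of a class of measures as the supremum of those $p$ for which $d_{TV}(\mu_k,\gamma_{n_k})\to0$ implies $D_p(\mu_k\|\gamma_{n_k})\to0$ along every sequence in the class. For $0<a<1$, we obtain the following.

| Isotropic measures satisfying $\mathrm{Tal}(a)$ | Critical order |
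|---|---|
| $s$-concave, $s\le0$, in one fixed dimension | $p^*=\frac1{1-a}$ |
| log-concave, in all dimensions | $p^*=1+a$ |
| $s$-concave, $s<0$ fixed, in all dimensions | $1+\frac a{4000}\le p^*\le\frac2{2-a}<1+a$ |

Thus high dimension creates an obstruction that is absent from every fixed dimension. For instance, total variation does not control the $\chi^2$-distance $T_2$ uniformly in $n$, however close $a$ is to $1$. We do not determine the exact value in the last row, nor the behavior at the critical orders.

Section 2 collects the tools, including an inequality for semiconcave functions on which our dimension-free bounds rest. Section 3 presents the examples and the complementary upper bounds.

## 2. Preliminaries on convex measures

### 2.1. Definitions and transport inequalities

A measure is isotropic if it is centered and has identity covariance. By Borell's characterization [Bo1], a probability measure on $\mathbb R^n$ with a density is $s$-concave, $s\in[-\infty,0)$, if and only if the density has a version $f$ such that
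$$f^{-1/N}:\mathbb R^n\to(0,+\infty]\quad\text{is convex},\qquad N=n+\frac1{|s|}.$$
It is log-concave, or $0$-concave, if $-\log f$ is convex. These classes are affinely invariant and grow as $s$ decreases. The largest one, with $s=-\infty$ and $N=n$, is the class of convex measures.

We say that $\mu$ satisfies $\mathrm{LSI}(a)$ if $\mathrm{Ent}_\mu(g^2)\le\frac2a\int|\nabla g|^2d\mu$ for all smooth $g$. We use the following standard facts.

- A density $e^{-V}$ on a convex set, with $V-a|x|^2/2$ convex, satisfies $\mathrm{LSI}(a)$ (see [BL]).
- The uniform measure on the unit sphere $S^m$ satisfies $\mathrm{LSI}(m)$ [MW].
- Logarithmic Sobolev inequalities tensorize, and on $\mathbb R^n$, $\mathrm{LSI}(a)$ implies $\mathrm{Tal}(a)$ [OV, BGL].
- An invertible $L$-Lipschitz affine map transforms $\mathrm{Tal}(a)$ into $\mathrm{Tal}(a/L^2)$.

If $\mu$ is isotropic and satisfies $\mathrm{Tal}(a)$, then testing the inequality on $\mu$ conditioned on $\{|x|\ge\sqrt n+t\}$ gives
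$$\mu(|x|\ge\sqrt n+t)\le e^{-at^2/2},\qquad t\ge0. \tag{3}$$

### 2.2. Passing to isotropic position

The next lemma makes our examples exactly isotropic.

**Lemma 2.1.** *There are universal constants $c,C>0$ with the following property. Let $\mu=h\gamma_n$ be a probability measure supported in $\{|x|\le\rho\}$, with $d_{TV}(\mu,\gamma_n)\le\varepsilon<1$. Put $K=\rho^2+n+\log(1/\varepsilon)$, and assume $K^2\varepsilon\le c$. Then there is an invertible $(1+CK\varepsilon)$-Lipschitz affine map $S$ such that the image $\hat\mu=\hat h\gamma_n$ of $\mu$ is isotropic and, $\mu$-almost everywhere,*
$$\big||Sx|^2-|x|^2\big|+\big|\log\hat h(Sx)-\log h(x)\big|\le CK^2\varepsilon.$$
*Moreover, $d_{TV}(\hat\mu,\gamma_n)\le CK^2\varepsilon$ and $|D_p(\hat\mu\|\gamma_n)-D_p(\mu\|\gamma_n)|\le CK^2\varepsilon$ for all $p>1$.*

*Proof.* Let $\theta$ be a unit vector and $j\in\{1,2\}$. Splitting at $|\langle x,\theta\rangle|=2\sqrt K$ gives
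$$\Big|\int\langle x,\theta\rangle^j\,d(\mu-\gamma_n)\Big|\le4K\varepsilon+Ce^{-K}\le CK\varepsilon.$$
So the mean $\bar x$ and covariance $\Sigma$ of $\mu$ satisfy $|\bar x|+\|\Sigma-\mathrm{Id}\|_{op}\le CK\varepsilon$. Take $Sx=\Sigma^{-1/2}(x-\bar x)$. Then $|Sx-x|\le CK\varepsilon(1+|x|)$ and $|\log\det\Sigma|\le CnK\varepsilon$, which gives the pointwise estimate. The last two claims follow from it, because $d_{TV}(\mu,\gamma_n)=2\int(1-1/h)_+\,d\mu$ and $\int h^p\,d\gamma_n=\int h^{p-1}\,d\mu$. ∎

### 2.3. An inequality for semiconcave functions

Let $(B_t)_{0\le t\le1}$ be a standard Brownian motion in $\mathbb R^n$. A *drift* is a progressively measurable process $v$ with $\|v\|^2=\mathbb E\int_0^1|v_t|^2dt<\infty$. Write $X^v=B_1+\int_0^1v_t\,dt$. We need two facts going back to Föllmer; see [Le, Proposition 1, Theorems 2 and 4].

**(F1)** Every drift satisfies $D(\mathrm{Law}(X^v)\|\gamma_n)\le\frac12\|v\|^2$.

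**(F2)** Let $\nu=g\gamma_n$ be a probability measure with $g$ bounded, and let $P_t$ be the heat semigroup. The equation
$$dX_t=dB_t+\nabla\log P_{1-t}g(X_t)\,dt,\qquad X_0=0, \tag{4}$$
has a unique strong solution. Its law is Wiener measure weighted by $g$ at the endpoint, and its drift satisfies $\|v\|^2=2D(\nu\|\gamma_n)$.

The pathwise uniqueness required in [Le, Theorem 4] holds because the coefficient in (4) is smooth on $[0,1)\times\mathbb R^n$. By (F2), $X_1\sim\nu$, and $X_t$ has the law of $tX_1+\sqrt{t(1-t)}\,Z$, where $Z\sim\gamma_n$ is independent of $X_1$.

This drift has minimal energy, but its displacement may be much larger than $W_2(\nu,\gamma_n)$. We modify it so that the displacement is nearly optimal.

**Lemma 2.2.** *Let $\nu$ be as in (F2), and put $W=W_2(\nu,\gamma_n)$ and $D_\nu=D(\nu\|\gamma_n)$. For every $\tau\in(0,1)$ there is a drift $v$ with $X^v\sim\nu$ and*
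$$\|v\|^2\le\frac{2D_\nu}{\tau},\qquad\big(\mathbb E|X^v-B_1|^2\big)^{1/2}\le W+\sqrt{2\tau D_\nu}.$$

*Proof.* Put $t_1=1-\tau$, $t_0=t_1^2$ and $G=B_{t_0}/t_1\sim\gamma_n$. Let $T$ be the optimal transport map from $\gamma_n$ to $\nu$. Set $v_t=0$ on $[0,t_0]$ and $v_t=(T(G)-G)/\tau$ on $(t_0,t_1]$.

Since $t_1-t_0=t_1\tau$, the controlled process at time $t_1$ equals $t_1T(G)+B_{t_1}-B_{t_0}$. This has the same law as the solution of (4) at time $t_1$. From then on, let the process follow the differential equation in (4). By uniqueness, it has the law of that solution on $[t_1,1]$. In particular $X^v\sim\nu$ and $\mathbb E\int_{t_1}^1|v_t|^2dt\le2D_\nu$.

Hence $\|v\|^2\le\frac{1-\tau}{\tau}W^2+2D_\nu\le2D_\nu/\tau$, by Talagrand's inequality. The two stages have displacements of $L^2$-norm $t_1W$ and at most $\sqrt{2\tau D_\nu}$, respectively. ∎

We now take a convex combination of two drifts, a method due to Borell [Bo2] and also used in [Le, Ch]. The coefficient $\frac12$ below is what produces the sharp threshold.

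**Proposition 2.3.** *Let $u:\mathbb R^n\to[-\infty,\infty)$ be such that $u-|x|^2/2$ is concave and $\int e^u\,d\gamma_n\le1$. Let $\nu,\eta$ be probability measures with bounded densities with respect to $\gamma_n$, and assume $u\in L^1(\nu)\cap L^1(\eta)$. Then, for $0<\delta\le1/2$,*
$$\int u\,d\nu\le\frac12W_2^2(\nu,\gamma_n)+6\delta\,D(\nu\|\gamma_n)+\frac1{\delta^3}\Big(3D(\eta\|\gamma_n)+\Big(\int u\,d\eta\Big)_-\Big).$$

*Proof.* Keep the notation of Lemma 2.2, and put $D_\eta=D(\eta\|\gamma_n)$. Let $v$ be the drift of that lemma with $\tau=\delta^2$, and let $w$ be the drift of (F2) for $\eta$. Set
$$X=X^v,\qquad Y=X^w,\qquad\lambda=\delta^3,\qquad Z=\lambda X+(1-\lambda)Y.$$
The concavity assumption gives
$$\lambda u(X)+(1-\lambda)u(Y)\le u(Z)+\frac\lambda2|X-Y|^2. \tag{5}$$
The vector $Z$ corresponds to the drift $\lambda v+(1-\lambda)w$. By the Gibbs variational inequality and (F1),
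$$\mathbb E\,u(Z)\le D(\mathrm{Law}(Z)\|\gamma_n)\le\lambda^2\|v\|^2+\|w\|^2\le2\lambda\delta D_\nu+2D_\eta.$$
Next, using $W\le\sqrt{2D_\nu}$ and $2\sqrt{D_\nu D_\eta}\le\delta D_\nu+D_\eta/\delta$,
$$\frac12\mathbb E|X-Y|^2\le\frac12\Big(W+\delta\sqrt{2D_\nu}+\sqrt{2D_\eta}\Big)^2\le\frac{W^2}2+4\delta D_\nu+\frac{2D_\eta}{\delta}.$$
Take expectations in (5), insert these two bounds and divide by $\lambda$. ∎

## 3. Main results and proofs

Our high-dimensional examples depend on one linear and one radial variable. For $n\ge3$, put $m=n-2$. For $x=(x_1,x')\in\mathbb R\times\mathbb R^{n-1}$, let
$$t(x)=(t_1,t_2)=\Big(\frac{x_1}{\sqrt m},\ \frac{|x'|}{\sqrt m}-1\Big).$$
The Gaussian density is proportional to $e^{-mU_0(t(x))}$, where $U_0(t)=t_2+|t|^2/2$. Given a continuous function $U$ on $\Omega_L=[-L,L]\times[-1,L]$, let $\mu_n^U$ be the probability measure with density proportional to $e^{-mU(t(x))}$ on the convex cylinder $\{t(x)\in\Omega_L\}$. Put
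$$I(t)=U(t)-\log(1+t_2),\qquad J(t)=U_0(t)-\log(1+t_2).$$
The following lemma reduces the construction to a problem in the plane. Separating the radial and angular variables is a familiar device; compare [Bob].

**Lemma 3.1.** *Let $p>1$ and $0<a<a'\le(1+L)^{-2}$. Assume that*

1. *$U=U_0$ near the origin;*
2. *$I-a'|t|^2/2$ is convex on $\Omega_L\cap\{t_2>-1\}$;*
3. *$pI(t^*)<(p-1)J(t^*)$ at some interior point $t^*$ of $\Omega_L$.*

*Then there is $c>0$ such that, for all large $n$, the measure $\mu_n^U$ has an isotropic affine image $\mu_n$ that satisfies $\mathrm{Tal}(a)$ and*
$$d_{TV}(\mu_n,\gamma_n)\le e^{-cn},\qquad D_p(\mu_n\|\gamma_n)\ge cn. \tag{6}$$

*Proof.* By polar integration, the laws of $t(x)$ under $\mu_n^U$ and $\gamma_n$ have densities $e^{-mI}1_{\Omega_L}/Z_I$ and $e^{-mJ}/Z_J$. The likelihood ratio depends only on $t$, so both quantities in (6) can be computed from these laws.

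We have $J\ge|t|^2/2$. Conditions 1 and 2 give $I\ge a'|t|^2/2$, since $I$ and $\nabla I$ vanish at the origin. As $I=J$ near the origin, both $Z_I$ and $Z_J$ are of order $1/m$, and $d_{TV}(\mu_n^U,\gamma_n)\le e^{-cn}$ for large $n$. By condition 3 and continuity near $t^*$,
$$e^{(p-1)D_p(\mu_n^U\|\gamma_n)}=Z_I^{-p}Z_J^{p-1}\int_{\Omega_L}e^{-m(pI-(p-1)J)}\,dt\ge e^{cn}.$$

By condition 2, the law of $(x_1,|x'|)$ under $\mu_n^U$ satisfies $\mathrm{LSI}(a')$. The direction $\theta=x'/|x'|$ is independent of this pair and uniform on $S^m$. Tensorization gives
$$\mathrm{Ent}_{\mu_n^U}(g^2)\le\int\Big(\frac2{a'}|\nabla_{(x_1,|x'|)}g|^2+\frac2m|\nabla_\theta g|^2\Big)d\mu_n^U\le\frac2{a'}\int|\nabla g|^2\,d\mu_n^U,$$
because $|x'|^2\le m(1+L)^2\le m/a'$ on the support. Thus $\mu_n^U$ satisfies $\mathrm{Tal}(a')$. Finally, apply Lemma 2.1 with $\varepsilon=e^{-cn}$ and $K=O(n)$, and decrease $c$. ∎

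Our first theorem rules out dimension-free comparisons above explicit orders.

**Theorem 3.2.** *Let $0<a<1$. Assume either that $s=0$ and $p>1+a$, or that $s\in[-\infty,0)$ and $p>2/(2-a)$. Then there is $c>0$ such that, for all large $n$, there is an isotropic $s$-concave measure $\mu_n$ on $\mathbb R^n$ that satisfies $\mathrm{Tal}(a)$ and*
$$d_{TV}(\mu_n,\gamma_n)\le e^{-cn},\qquad D_p(\mu_n\|\gamma_n)\ge cn.$$

*Proof.* **The case $s=0$.** We flatten the Gaussian potential along an oblique ray in the $t$-plane. The polar Jacobian supplies the curvature needed along this ray, and we add curvature across it.

Choose $a<a'<b<\min(1,p-1)$ and $\sigma\in(a'/b,1)$. Let $e=(\sqrt{1-b},\sqrt b)$, let $e'$ be a unit vector orthogonal to $e$, and write $y=\langle t,e\rangle$ and $w=\langle t,e'\rangle$. The quadratic form $\sigma t_2^2-a'|t|^2$ is positive definite on the line $\{w=0\}$. Hence there is $\Lambda>0$ such that
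$$\Lambda w^2+\sigma t_2^2\ge a'|t|^2,\qquad t\in\mathbb R^2. \tag{7}$$
For $R>0$, define
$$P(t)=\frac{|t|^2}2-\frac{(y-2R)_+^2}2+\Big(R(y-R)+\frac\Lambda2w^2\Big)_+ .$$
This function is convex and equals $|t|^2/2$ near the origin. On $\{y<2R\}$, the function $P-|t|^2/2$ is convex. On $\{y>R\}$, the function $P-\Lambda w^2/2$ is convex. These open half-planes cover $\mathbb R^2$, so (7) shows that
$$P+\frac\sigma2t_2^2-\frac{a'}2|t|^2\quad\text{is convex on }\mathbb R^2. \tag{8}$$

For $R\le L$, the Lipschitz constant of $P$ on $[-2L,2L]^2$ is at most $C(1+\Lambda)L$, with $C$ universal. Fix $L<1/2$ so small that this bound is at most $1$ and $(1+L)^{-2}\ge\sigma$. Then $U_1=t_2+P$ is nondecreasing in $t_2$ on that square. Define
$$U(t)=U_1\big(t_1,\max(t_2,-L)\big),\qquad t\in\Omega_L.$$
Condition 1 holds. Where $t_2>-2L$, the function $U$ is the maximum of $U_1(t)$ and $U_1(t_1,-L)$. Where $t_2<-L$, it equals the latter. Both functions are convex. By (8) and $\sigma\ge a'$, both remain convex after adding $\frac\sigma2t_2^2-\frac{a'}2|t|^2$. Therefore $U$ has the same two properties.

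Since $-\log(1+t_2)-\frac\sigma2t_2^2$ is convex on $(-1,L]$, condition 2 follows. Since $U$ is convex and nondecreasing in $t_2$, the function $U(t(x))$ is convex, and $\mu_n^U$ is log-concave.

Take $\ell=L/2$, $t^*=\ell e$ and $R\le\ell/2$. Then $P(t^*)\le3R\ell$, so
$$I(t^*)\le\frac{b\ell^2}2+3R\ell,\qquad J(t^*)-I(t^*)\ge\frac{\ell^2}2-3R\ell.$$
As $b<p-1$, we have $I(t^*)<(p-1)(J(t^*)-I(t^*))$ for small $R$. This is condition 3, and Lemma 3.1 applies.

**The case $s<0$.** Choose $a<a'<b<1$ with $p(2-b)>2$. For $0<R<L/2$, set
$$U(t)=U_0(t)-\frac{2-b}2(t_2-R)_+^2.$$
Take $L<1/2$ so small that $b-1+(1+L)^{-2}\ge a'$. Then conditions 1 and 2 hold, and $U$ is of class $C^1$ and nondecreasing in $t_2$ on $\Omega_L$.

For $s$-concavity it suffices that $e^{mU/N}$ be convex on $\Omega_L$. This holds if
$$\nabla^2U+\frac mN\,\nabla U\otimes\nabla U\ge0\qquad\text{for }t_2\ne R.$$
The inequality is clear for $t_2<R$. For $t_2>R$, we have $\nabla^2U=\mathrm{diag}(1,b-1)$ and $|\nabla U-(0,1)|\le2L$. Also $m/N\to1$. So, for $L$ small depending on $b$ and for $n$ large, the matrix is close to $\mathrm{diag}(1,b)$ and is positive definite.

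Finally, let $\ell=L/2$ and $t^*=(0,\ell)$. For small $R$,
$$p\big(J(t^*)-I(t^*)\big)=\frac{p(2-b)}2(\ell-R)^2>\ell^2\ge J(t^*),$$
which is condition 3. ∎

The next theorem shows that the log-concave examples have the optimal threshold. It does not require isotropy.

**Theorem 3.3.** *Let $0<a\le1$ and $1<p<1+a$. Let $\mu$ be a log-concave probability measure on $\mathbb R^n$ with a density, satisfying $\mathrm{Tal}(a)$. Then, with a universal constant $C$,*
$$D_p(\mu\|\gamma_n)\le\frac{Ca^2}{(1+a-p)^3}\,D_{1/2}(\mu\|\gamma_n).$$
*In particular, if $d_{TV}(\mu,\gamma_n)\le1$, then $D_p(\mu\|\gamma_n)\le2Ca^2(1+a-p)^{-3}\,d_{TV}(\mu,\gamma_n)$.*

*Proof.* The function $u=\log h$ satisfies the assumptions of Proposition 2.3. For large $k$, let $E=\{|u|\le k\}$. Let $\nu$ and $\eta$ be the probability measures proportional to $h^p1_E\gamma_n$ and $h^{1/2}1_E\gamma_n$. A direct computation gives
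$$D(\nu\|\gamma_n)-\frac p{p-1}D(\nu\|\mu)=\frac1{p-1}\log\int_Eh^p\,d\gamma_n, \tag{9}$$
$$H:=D(\eta\|\gamma_n)+D(\eta\|\mu)=-2\log\int_Eh^{1/2}\,d\gamma_n.$$
We also have $\int u\,d\nu=D(\nu\|\gamma_n)-D(\nu\|\mu)$ and $(\int u\,d\eta)_-\le D(\eta\|\mu)$.

The transport inequalities for $\mu$ and $\gamma_n$, applied to $\eta$, give $W_2^2(\mu,\gamma_n)\le2(1+1/a)H\le4H/a$. Hence, for $0<\delta\le1/2$,
$$\frac12W_2^2(\nu,\gamma_n)\le\frac{1+\delta}aD(\nu\|\mu)+\Big(1+\frac1\delta\Big)\frac{2H}a.$$
Proposition 2.3 now yields
$$(1-6\delta)D(\nu\|\gamma_n)\le(1+\delta)\Big(1+\frac1a\Big)D(\nu\|\mu)+\frac{4H}{a\delta^3}.$$
Choose $\delta=(1+a-p)/(7ap)\in(0,1/7)$, so that $1+\frac1a=(1-7\delta)\frac p{p-1}$. Since $(1+\delta)(1-7\delta)\le1-6\delta$ and $1-6\delta\ge1/7$, the left side of (9) is at most $28H/(a\delta^3)$. Let $k\to\infty$ and recall that $p<2$. The last assertion follows from (1). ∎

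**Remark 3.4.** The linear dependence on $d_{TV}$ cannot be improved. Indeed, $\gamma_n$ conditioned on a convex set of measure $1-\varepsilon$ satisfies $\mathrm{Tal}(1)$, and has $d_{TV}=2\varepsilon$ and $D_p=-\log(1-\varepsilon)$.

Some transport assumption is also necessary. If $D_p(\mu\|\gamma_n)\le1$ with $p>1$, Hölder's inequality gives $\mu(A)\le(e\gamma_n(A))^{(p-1)/p}$ for every Borel set $A$. So $\mu$ inherits Gaussian concentration, with constants depending only on $p$. For log-concave measures, Gaussian concentration implies a logarithmic Sobolev inequality with no loss in the dimension [Mi]. Hence $\mathrm{Tal}(a)$ holds for some $a=a(p)>0$.

We now return to the moment assumption (2) in fixed dimension. Only $a<1$ is of interest: for $a\ge1$, Fatou's lemma shows that measures satisfying (2) cannot approach $\gamma_n$. For $a<1$, the integral in (2) equals $(1-a)^{-n/2}$ when $\mu=\gamma_n$.

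**Theorem 3.5.** *Fix $n\ge1$, $s\in[-\infty,0]$, $a\in(0,1)$ and $M>(1-a)^{-n/2}$. Let $\Psi(\varepsilon)$ be the supremum of $T_p(\mu\|\gamma_n)$ over isotropic $s$-concave measures on $\mathbb R^n$ satisfying (2) and $d_{TV}(\mu,\gamma_n)\le\varepsilon$. If $1<p<1/(1-a)$, then $\Psi(\varepsilon)=\varepsilon^{\theta+o(1)}$ as $\varepsilon\to0$, where*
$$\theta=\begin{cases}p-\dfrac{p-1}a&\text{if }s<0,\\[3mm]\min\Big\{1,\ \dfrac{1-p(1-a)}{(1-\sqrt{1-a})^2}\Big\}&\text{if }s=0.\end{cases}$$
*If $p>1/(1-a)$, then $\Psi(\varepsilon)=\infty$ for every $\varepsilon>0$.*

*Proof.* Constants here may depend on $n,s,a,M,p$. For $y\ge1$, put $\omega(y)=1$ if $s<0$, and $\omega(y)=2y-1$ if $s=0$. Let $y_*>1$ solve $\omega(y)=ay^2$. Thus $y_*=a^{-1/2}$ or $y_*=(1-\sqrt{1-a})^{-1}$, respectively. Define
$$\Theta(y)=p\max\{\omega(y),ay^2\}-(p-1)y^2.$$
This function is concave on $[1,y_*]$ and equals $(1-p(1-a))y^2$ for $y\ge y_*$. So for $p<1/(1-a)$, its minimum is $\min\{1,\Theta(y_*)\}=\theta$.

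**Upper bound.** Let $p<1/(1-a)$, and define $R$ by $\varepsilon=R^{-n-1}e^{-R^2/2}$. We claim that, for small $\varepsilon$,
$$c\,\phi(x)\le f(x)\le C\phi(x),\qquad|x|\le R. \tag{10}$$
Fix such an $x$. Let $F=(f/\phi(x))^{-1/n}$, which is convex, and let $\rho=1/(100R)$. On the ball $B(x,2\rho)$, the function $\phi$ is within $3\%$ of $\phi(x)$. So $|f-\phi|\ge ce^{-R^2/2}$ at every point of this ball where $F\notin[0.8,1.2]$. These points have volume $O(R^{-n-1})=o(\rho^n)$. Hence there is $w\in B(0,\rho)$ such that $F\in[0.8,1.2]$ at $x-w$, $x+w$ and $x+2w$. By convexity,
$$0.4\le2F(x+w)-F(x+2w)\le F(x)\le\tfrac12\big(F(x-w)+F(x+w)\big)\le1.2,$$
which proves (10). In particular, $\int_{|x|\le R}(h^p-1)\,d\gamma_n\le C\varepsilon$.

Now let $|x|=yR$ with $y\ge1$. The superlevel sets of $f$ are convex, and $f(x/y)<f(0)$ by (10). Thus $f(x)\le f(x/y)\le Ce^{-R^2/2}$. If $s=0$, then (10) at radii $R-1$ and $R$ shows moreover that, beyond radius $R$, the slope of $\log f$ along each ray is at most $-R+C$. In both cases,
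$$f(x)\le e^{C|x|}e^{-\omega(y)R^2/2}.$$
Next, $f\ge f(x)$ on the convex hull of $x$ and the unit ball. This hull contains the ball of radius $1/|x|$ centered at $(1-1/|x|)x$. So (2) gives $f(x)\le e^{C|x|}e^{-a|x|^2/2}$. Together, the two bounds yield
$$f(x)^p\phi(x)^{1-p}\le e^{CyR}\,e^{-\Theta(y)R^2/2}.$$
Since $\Theta(y)\ge\max\{\theta,cy^2\}$, the integral over $\{|x|\ge R\}$ is at most $e^{-(\theta-o(1))R^2/2}$. As $\theta\le1$, we obtain $\Psi(\varepsilon)\le\varepsilon^{\theta-o(1)}$.

**Lower bound.** Let $p>1$, fix $y\in(1,y_*)$, and let $R\to\infty$. Consider the radial function equal to $\phi$ for $|x|\le R$, to zero for $|x|>yR$, and in between to
$$(2\pi)^{-n/2}e^{-R^2/2}\times\begin{cases}\big(1+R(|x|-R)/N\big)^{-N}&\text{if }s<0,\\ e^{-R(|x|-R)}&\text{if }s=0.\end{cases}$$
This continues the radial profile of $\phi^{-1/N}$, respectively of $-\log\phi$, by its tangent line. After normalization we therefore obtain an $s$-concave measure, at distance at most $e^{-(1-o(1))R^2/2}$ from $\gamma_n$ in total variation. Since $\omega(\xi)>a\xi^2$ on $[1,y]$, its moment in (2) tends to $(1-a)^{-n/2}<M$. By Lemma 2.1, its isotropic image $\hat\mu=\hat h\gamma_n$ has the same properties.

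We use the identity
$$(p-1)T_p(\hat\mu\|\gamma_n)=\int\big(\hat h^p-1-p(\hat h-1)\big)\,d\gamma_n,$$
whose integrand is nonnegative. On the image of the shell $\{yR-1\le|x|\le yR\}$, we have $\hat h=e^{(y^2-\omega(y)+o(1))R^2/2}\to\infty$. This region contributes $e^{-(\Theta(y)+o(1))R^2/2}$. The region $\{|x|>yR+1\}$, where $\hat h=0$, contributes $e^{-(y^2+o(1))R^2/2}$.

If $p<1/(1-a)$, letting $y\uparrow y_*$ in the first estimate and $y\downarrow1$ in the second gives $\Psi(\varepsilon)\ge\varepsilon^{\theta+o(1)}$. If $p>1/(1-a)$, then $\Theta(y)<0$ for $y$ near $y_*$, so $T_p\to\infty$ while $d_{TV}\to0$. ∎

By Theorem 3.2, the range $p<1+a$ of Theorem 3.3 does not extend to any $s<0$. Our last theorem shows that a fixed fraction of it survives for all convex measures.

**Theorem 3.6.** *For every $a\in(0,1)$ there are $\varepsilon_a,C_a>0$, depending only on $a$, with the following property. If $\mu$ is an isotropic convex measure on $\mathbb R^n$ satisfying $\mathrm{Tal}(a)$ and $d_{TV}(\mu,\gamma_n)\le\varepsilon_a$, then*
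$$T_p(\mu\|\gamma_n)\le C_a\sqrt{d_{TV}(\mu,\gamma_n)},\qquad1<p\le1+\frac a{4000}.$$

*Proof.* By monotonicity, we may take $p=1+a/4000$. Since $h^p-1\le p\,h^{p-1}(h-1)_+$, the Cauchy–Schwarz inequality reduces the claim to
$$\int h^{a/2000}\,d\mu\le C_a. \tag{11}$$
For $n$ bounded in terms of $a$, this follows from (3) and Theorem 3.5, applied with $a/2$ in place of $a$. So we assume that $n$ is large in terms of $a$, and that $d_{TV}(\mu,\gamma_n)\le1/8$.

**Step 1: a semiconcave minorant.** Put
$$f_0=(2\pi e)^{-n/2},\qquad z=(f/f_0)^{-1/n},\qquad Q=\frac{|x|^2-n}2,\qquad r=|x|-\sqrt n.$$
Then $z$ is convex, $u:=\log h=Q-n\log z$, and $-r^2-n/4\le Q\le r^2+n/2$. The function
$$\tilde u=Q-n(z-1)\le u$$
satisfies the assumptions of Proposition 2.3.

Let $A=\{|u|\le1,\ |Q|\le2\sqrt n\}$. The Markov and Chebyshev inequalities give $\gamma_n(A)\ge1-\frac14-\frac18\ge\frac12$. On $A$ we have $|\log z|\le3/\sqrt n$, and so $u-\tilde u\le n\log^2z\le9$.

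Let $\eta$ be $\gamma_n$ conditioned on $A$. Then $D(\eta\|\gamma_n)\le1$, $D(\eta\|\mu)\le2$ and $\int\tilde u\,d\eta\ge-10$. In particular $W_2(\mu,\gamma_n)\le C_a$, so that $W_2^2(\nu,\gamma_n)\le\frac4aD(\nu\|\mu)+C_a$ for every $\nu$. Since $r$ is $1$-Lipschitz and $\int r^2d\gamma_n\le2$,
$$\int r^2\,d\nu\le\frac8aD(\nu\|\mu)+C_a. \tag{12}$$
For $\nu$ as in Proposition 2.3, the choice $\delta=1/48$ gives
$$\int\tilde u\,d\nu\le\frac2aD(\nu\|\mu)+\frac18D(\nu\|\gamma_n)+C_a. \tag{13}$$

**Step 2: large values of the density.** For $\xi>0$, let
$$g(\xi)=\xi\,\big(f_0\,\mathrm{Vol}\{z\le1/\xi\}\big)^{1/n}.$$
By the Brunn–Minkowski inequality, $\zeta\mapsto\mathrm{Vol}\{z\le\zeta\}^{1/n}$ is concave where it is positive. Hence so is $g$. Put $\xi_1=e^{-3/\sqrt n}$. Since $A\subset\{z\le1/\xi_1\}$ and $\frac12\le\gamma_n(A)\le f_0e^{2\sqrt n}\,\mathrm{Vol}(A)$, we have
$$g(\xi_1)\ge e^{-6/\sqrt n}\ge1-\frac a{400}.$$

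Suppose that $g(2)>0$, and write $g(2)^n=e^{-H}$. Let $\nu$ be uniform on $\{z\le1/2\}$. This convex set has finite positive volume, so it is bounded. With $\bar Q=\int Q\,d\nu$, we have
$$0\le D(\nu\|\mu)\le H,\qquad D(\nu\|\gamma_n)=H+n\log2+\bar Q,\qquad\int\tilde u\,d\nu\ge\bar Q+\frac n2.$$
Inequality (13) gives $\frac78\bar Q+\frac38n\le\frac3aH+C_a$, while (12) gives $\bar Q\ge-\frac8aH-\frac n4-C_a$. Thus $n/8\le11H/a+C_a$. For large $n$, it follows that $H\ge an/100$, and so $g(2)\le1-a/200$.

By concavity, $g(\xi)\le1-a\xi/800$ whenever $\xi\ge2$ and $g(\xi)>0$. Therefore $g(\xi)\le e^{-a\xi/800}$ for all $\xi\ge2$. This is trivially true if $g(2)=0$. Integrating $f=f_0z^{-n}$ by layers, we get for $\xi_0\ge2$
$$\mu(z\le1/\xi_0)=g(\xi_0)^n+n\int_{\xi_0}^\infty g(\xi)^n\,\frac{d\xi}\xi\le C_ae^{-an\xi_0/800}. \tag{14}$$

**Step 3: the tail of $u$.** Where $z\le1/2$, we have $u\le r^2+n/2+n(1/z-1)\le r^2+n/z$.

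Where $1/2<z<\infty$, write $z=z_0-\tilde u/n$, with $z_0=1+Q/n\ge1/2$. The logarithm is increasing and $2$-Lipschitz on $[1/2,\infty)$, so
$$u\le n(z_0-1-\log z_0)+2\tilde u_+\le\frac{n(z_0-1)^2}{z_0}+2\tilde u_+\le r^2+2\tilde u_+.$$
For $k\ge1$, the set $\{k\le u<k+1\}$ is therefore covered by
$$\{r^2\ge k/2\},\qquad\{z\le1/2,\ n/z\ge k/2\},\qquad E_k=\{k\le u<k+1,\ \tilde u\ge k/4\}.$$
The first set has measure at most $C_ae^{-ak/16}$, by (12) applied to $\mu$ conditioned on it. The second has measure at most $C_ae^{-ak/1600}$, by (14). If $\mu(E_k)=e^{-H}>0$, apply (13) to $\mu$ conditioned on $E_k$. This gives
$$\frac k4\le\frac{2H}a+\frac{H+k+1}8+C_a,$$
and so $\mu(E_k)\le C_ae^{-ak/24}$. Summing over $k$ proves (11). ∎

We can now justify the table in the introduction.

**Corollary 3.7.** *Let $0<a<1$ and $s\in[-\infty,0]$, and consider the isotropic $s$-concave measures satisfying $\mathrm{Tal}(a)$. In any fixed dimension, their critical order is $1/(1-a)$. Over all dimensions, it equals $1+a$ if $s=0$, and lies in $[1+a/4000,\ 2/(2-a)]$ if $s<0$.*

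*Proof.* The statements over all dimensions follow from Theorems 3.2, 3.3 and 3.6.

Fix $n$. If $1<p<1/(1-a)$, choose $b<a$ with $p<1/(1-b)$. By (3), condition (2) holds uniformly over the class with $b$ in place of $a$, so Theorem 3.5 applies.

If $p>1/(1-a)$, choose $b\in(a,1)$ and $y>1$ with $p(1-b)(y-1)^2>y^2$. Consider the density proportional to
$$\phi(x)\,e^{(1-b)(|x|-R)_+^2/2}\,1_{\{|x|\le yR\}}.$$
Its potential minus $b|x|^2/2$ is convex, so it is log-concave and satisfies $\mathrm{Tal}(b)$. As $R\to\infty$, its total variation distance to $\gamma_n$ is at most $e^{-(1-o(1))R^2/2}$. The shell $\{yR-1\le|x|\le yR\}$ contributes at least $e^{cR^2}$ to $\int h^p\,d\gamma_n$. By Lemma 2.1, the isotropic images belong to the class for large $R$, and they satisfy $d_{TV}\to0$ and $D_p\to\infty$. ∎
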